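\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pr}[2]{\left\langle #1,#2\right\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{The Limits of Cost Rounding\\ for Linear Programs with Small Circuit Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear optimization is commonly reduced to feasibility by appending the cost vector to the constraint matrix. This can destroy the conditioning of the matrix. Cole, Hertrich, Tao, and V\'egh control the damage by first rounding the cost to a grid. Their bound depends on the max circuit imbalance $\bar\kappa$, an arithmetic parameter that can be far larger than the fractional circuit imbalance $\kappa$ governing feasibility. We ask whether a better rounding exists.

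We show that in the worst case it does not. There are sparse matrices with $n$ columns, $\kappa=2+o(1)$ and $\bar\kappa=2^{\Omega(n)}$ on which grid rounding is exactly optimal. On these matrices, every linear formulation of the objective with a small constant relative error has exponential circuit imbalance, however many variables and constraints it adds. Superpolynomial lower bounds persist for integer entries of absolute value at most four. We also prove a converse for arbitrary real matrices: systems built from many copies of a matrix can be rounded with bounded loss if and only if the matrix can be rescaled to a rational one, and a grid is then optimal within a factor of two. For matrices whose circuits consist of bounded algebraic integers from a field of degree $d$, the worst-case loss is $n^{d-1}$ up to logarithmic factors.
\end{abstract}

\section{Introduction}

We study how the objective affects the conditioning of the linear program
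\begin{equation}\label{eq:LP}
\min\ \pr{c}{x}\quad\text{s.t.}\quad b^-\le Ax\le b^+,\quad 0\le x\le u,
\end{equation}
where $A\in\R^{m\times n}$. After adding slack variables, the constraint matrix is $(A\mid -I_m)$, with kernel $\cX_A=\{(x,Ax):x\in\R^n\}$.

The \emph{elementary vectors} of a subspace are its nonzero vectors of minimal support. The \emph{fractional circuit imbalance} $\kappa(\cX_A)$ is the largest absolute ratio of two nonzero entries of an elementary vector. For rational $A$, the \emph{max circuit imbalance} $\bar\kappa(\cX_A)\ge\kappa(\cX_A)$ is the largest absolute entry of an elementary vector scaled to have coprime integer entries. The first parameter bounds the Hoffman constant of the constraints, and hence the rate at which first order methods find a feasible point \cite{CHTV,ENV,NNG}.

To optimize with a feasibility method, one adds a constraint $\pr{c}{x}\le\tau$. The relevant matrix then becomes
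\[
A[c]:=\begin{pmatrix}A\\ c^\top\end{pmatrix},
\]
whose circuit imbalance cannot be bounded in terms of $A$. Cole, Hertrich, Tao, and V\'egh \cite{CHTV} get around this by rounding a normalized cost $c$ to a vector $\hat c\in\varepsilon\Z^n$. They prove that $\kappa(\cX_{A[\hat c]})=O(m\bar\kappa^2(\cX_A)/\varepsilon)$, and they remove the rounding error by iterating. This step is the only reason why their running time involves $\bar\kappa$ instead of $\kappa$.

Grid rounding ignores the matrix, and $\bar\kappa$ is sensitive to arbitrarily small changes in its entries. One might therefore expect a rounding adapted to $A$ to do much better.

\begin{quote}
\emph{Can every cost be perturbed by $\varepsilon$ so that appending it to $A$ gives circuit imbalance polynomial in $n$, $m$, $1/\varepsilon$ and $\kappa(\cX_A)$? If not, which property of $A$ makes rounding possible?}
\end{quote}

The appended matrix is ill conditioned when some circuit has a tiny nonzero cost. Call $x\in\R^n$ \emph{$A$-elementary} if $(x,Ax)$ is elementary in $\cX_A$, and write $\|x\|_A=\|(x,Ax)\|_\infty$.

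\begin{definition}
The \emph{gap} of a cost $c\in\R^n$ is
\[
\gamma(A,c):=\min\left\{\frac{|\pr{c}{x}|}{\|x\|_A}:\ x\text{ is $A$-elementary},\ \pr{c}{x}\ne0\right\},
\]
with $\gamma(A,0)=\infty$. The cost is \emph{separated} if $\gamma(A,c)\ge1$. The \emph{rounding radius} of $A$ is
\[
\rho(A):=\sup_{c\in\R^n}\ \inf\{\|c-\hat c\|_\infty:\ \hat c\text{ is separated}\}.
\]
\end{definition}

For $\|c\|_\infty=1$, the value $\kappa(\cX_{A[c]})$ equals $1/\gamma(A,c)$ up to a factor $2n\kappa(\cX_A)$ (Lemma~\ref{lem:gap}). By scaling, $\varepsilon/\rho(A)$ is the best gap that $\varepsilon$-perturbations can guarantee for all costs. Grid rounding gives $\rho(A)\le\bar\kappa(\cX_A)/2$.

We also allow more general ways of representing the objective. An \emph{$\varepsilon$-encoding} of $c$ is a polyhedron
\[
Q=\{(x,w):\ Cx+Dw=b,\ \ w^-\le w\le w^+\},
\]
of any dimension and with possibly infinite bounds, such that $\phi(x):=\inf\{w_1:(x,w)\in Q\}$ satisfies $|\phi(x)-\pr{c}{x}|\le\varepsilon$ on $[0,1]^n$. Its circuit imbalance is $\kappa(\cX_E)$ for the combined matrix $E=\left(\begin{smallmatrix}A&0\\ C&D\end{smallmatrix}\right)$. Our main result gives a negative answer to the first question, even for encodings.

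\begin{theorem}\label{thm:main}
There is a constant $\eta>0$ with the following property. For every sufficiently large $n$ divisible by $18$ and every integer $1\le H\le2^{\eta n}$, there is a matrix $A\in\{0,\pm1,1+1/H\}^{m\times n}$ with two nonzeros per row and $O(1)$ nonzeros per column, such that
\[
\kappa(\cX_A)=2+1/H,\qquad \bar\kappa:=\bar\kappa(\cX_A)=2H+1,
\]
and the following hold.
\begin{enumerate}
\item $\rho(A)=\bar\kappa/2$.
\item Every $\hat c$ with $\|\hat c-\one\|_1\le\eta n$ has $\gamma(A,\hat c)<2/\bar\kappa$.
\item Every $(\eta n/4)$-encoding of the cost $\one$ has circuit imbalance greater than $\bar\kappa/2$.
\end{enumerate}
\end{theorem}

For the largest $H$, the constraints have circuit imbalance barely above $2$, while $\rho(A)=2^{\Omega(n)}$. The order of the exponent is optimal: here $m=O(n)$, and every matrix has $\rho(A)\le2^{n+m}\kappa(\cX_A)$ (Lemma~\ref{lem:upper}). Superpolynomial growth also occurs without entries of large encoding length.

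\begin{theorem}\label{thm:small}
For infinitely many $n$, there is a matrix $A\in\{-3,\dots,4\}^{m\times n}$ with $m=O(n)$ and two nonzeros per row, such that $\kappa(\cX_A)\le24$ and $\rho(A)\ge2^{\Omega(n^{1/4})}$.
\end{theorem}

\paragraph{Rounding forces integrality.}
For the second question we must allow a different grid spacing in each coordinate. Call $\delta\in\R^{n+m}_{>0}$ a \emph{grid for $A$} if every elementary vector of $\cX_A$ has a nonzero multiple $g$ with $\|g\|_\infty\le1$ and $\delta_jg_j\in\Z$ for all $j$. Let $\tilde\kappa(A)$ be the infimum of $\|\delta\|_\infty$ over all grids, or $\infty$ if there is none. Uniform grids give $\tilde\kappa(A)\le\bar\kappa(\cX_A)$. Conversely, if $\tilde\kappa(A)$ is finite, then some positive rescaling of the rows and columns of $A$ is rational and has max circuit imbalance at most $\tilde\kappa(A)$ (Lemma~\ref{lem:upper}).

A single matrix has finite rounding radius even if it is irrational. Its arithmetic becomes visible when it is used repeatedly, as in block-structured programs. In Section~\ref{sec:repeat} we define a matrix $M^{[k]}$ that joins $k$ copies of $M$, each with some duplicated variables, by constraints of the form $y\pm y'$. We call $M$ \emph{connected} if any two coordinates of $\cX_M$ lie in the support of a common elementary vector.

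\begin{theorem}\label{thm:converse}
Let $M$ be any connected real matrix, and let $k$ be a multiple of $6$ that is sufficiently large in terms of $M$. Then $\kappa(\cX_{M^{[k]}})\le2\kappa^2(\cX_M)$, $\tilde\kappa(M)\le\tilde\kappa(M^{[k]})$, and
\[
\min\left\{\frac{\tilde\kappa(M^{[k]})}{4},\ \frac{\eta k}{\log k}\right\}\ \le\ \rho(M^{[k]})\ \le\ \frac{\tilde\kappa(M^{[k]})}{2}.
\]
Moreover, $\rho(M^{[k]})$ stays bounded as $k\to\infty$ if and only if some positive rescaling of the rows and columns of $M$ is rational.
\end{theorem}

Between bounded and exponential loss there is a polynomial regime, and it contains matrices for which $\bar\kappa$ is undefined. Let $\K\subset\R$ be a number field. We say that $A$ is \emph{$h$-bounded over $\K$} if every elementary vector of $\cX_A$ has a nonzero multiple whose entries are algebraic integers of $\K$ with all conjugates of modulus at most $h$. For $\K=\Q$ this means $\bar\kappa(\cX_A)\le h$.

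\begin{theorem}\label{thm:field}
Let $\K\subset\R$ be a number field of degree $d$. If $A\in\R^{m\times n}$ is $h$-bounded over $\K$, then $\rho(A)=O_\K(h^dn^{d-1})$. For infinitely many $n$, there is an $O_\K(1)$-bounded matrix with $m=O_\K(n)$ and $\rho(A)=\Omega_\K\big((n/\log n)^{d-1}\big)$.
\end{theorem}

These results concern conditioning that is uniform over right hand sides and capacities, as in \cite{CHTV}. They do not rule out perturbations tailored to one right hand side, or methods that keep the cost out of the constraints. We do not know whether the constant $2$ in Theorem~\ref{thm:main} can be lowered.

\subsection{Our approach}

It is easy to find two circuits of almost equal cost by the pigeonhole principle. This alone proves nothing. Their difference need not be a circuit, and the rounding may have made the two costs exactly equal. On totally unimodular matrices, integer costs defeat every argument of this kind.

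We attach small blocks to a half-integral system built from an error correcting code and an expander. Any separated cost of subexponential size must vanish on some circuit of this system that has linear support. That circuit serves as a free connector: it joins arbitrary circuits from many different blocks into one circuit, without changing the total cost.

This still uses each block only once. To use a block several times, we exploit the exact coincidences that the rounding was forced to create. For most blocks, the cost of each of their circuits can be reproduced exactly in several disjoint groups of other blocks. Hence separation passes from circuits to \emph{short integer combinations} of circuits (Lemma~\ref{lem:key}). A well conditioned block can have such a combination that is tiny as a vector. Every cost that does not vanish on it must then be huge.

\subsection{Related work}

The closest work is \cite{CHTV}. Besides the upper bound above, it shows that an individual cost can make the Hoffman constant of the primal-dual system arbitrarily large. Our lower bounds hold for all costs in a large ball at once. Hinder \cite{Hinder} proved an upper bound for a totally unimodular matrix with one extra rational row.

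Rounded costs are central to Tardos's algorithm \cite{Tardos}, and Frank and Tardos \cite{FT} construct exponentially large integer costs that preserve the signs of all short integer vectors. Several results for integer matrices have since been extended to real matrices with small $\kappa$. These include Tardos's framework \cite{DNV} and bounds on the number of columns \cite{DEPRS}; see also \cite{DHNV,ENV}. Theorem~\ref{thm:main} shows that cost rounding admits no such extension. Bondar and Vavasis \cite{BV} prove that a particular extended formulation approximating the disk has exponential circuit imbalance.

Kane, Lovett, and Rao \cite{KLR} show that exponentially large weights are needed to make \emph{every} cycle of a complete bipartite graph have nonzero alternating sum. Zero-cost circuits are allowed in our problem, which makes it trivial for those matrices.

We borrow several tools. Maximal dissociated sets are standard in additive combinatorics \cite{TV}. Lemma~\ref{lem:graph} is a vertex analogue of the connectivity graph-codes studied by Alon \cite{Alon}. The upper bound in Theorem~\ref{thm:field} rounds to one of Meyer's model sets \cite{Meyer}.

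\paragraph{Notation.}
Logarithms are to base $2$, $\one$ is the all-ones vector, and $e_j$ is the $j$-th unit vector. The \emph{forms} of $A$ are the $n+m$ coordinates of $(x,Ax)$, viewed as linear functions of $x$. We write $\supp_A(x)$ for the support of $(x,Ax)$. A vector $x\neq0$ is $A$-elementary exactly when the forms vanishing at $x$ have common kernel $\R x$. We often specify a matrix by listing its rows as linear functions.

\paragraph{Overview.}
Section~\ref{sec:prelim} relates gaps to circuit imbalances and to encodings. Section~\ref{sec:ideas} describes the construction and states three lemmas about it. We deduce Theorem~\ref{thm:main} in Section~\ref{sec:hard} and prove the lemmas in Section~\ref{sec:proofs}. Sections~\ref{sec:repeat}, \ref{sec:field} and~\ref{sec:small} prove Theorems~\ref{thm:converse}, \ref{thm:field} and~\ref{thm:small}, respectively.

\section{Circuit imbalances and cost gaps}\label{sec:prelim}

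Every vector $z$ in a subspace is a sum of elementary vectors whose supports lie in $\supp(z)$; see, e.g., \cite{ENV}. We call this a \emph{circuit decomposition} of $z$. Decomposing a preimage shows that every elementary vector of a coordinate projection is the projection of an elementary vector. Thus $\kappa$ does not increase under coordinate projections. Nor does it increase when some coordinates are required to be zero.

\begin{lemma}\label{lem:gap}
Let $c\neq0$, $\gamma=\gamma(A,c)$ and $\kappa=\kappa(\cX_A)$. Then $\kappa(\cX_{A[c]})\ge1/\gamma$. If $\|c\|_\infty=1$, then also $\kappa(\cX_{A[c]})\le2n\kappa/\gamma$.
\end{lemma}

\begin{proof}
Every $A$-elementary vector is $A[c]$-elementary, which gives the lower bound.

Suppose $\|c\|_\infty=1$. Unit vectors are $A$-elementary, so $\gamma\le1$. Let $x$ be $A[c]$-elementary. If $x$ is also $A$-elementary, scale it so that $\|x\|_A=1$. The nonzero entries of $(x,Ax,\pr{c}{x})$ then have absolute values between $\min\{1/\kappa,\gamma\}$ and $n$, as required.

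Otherwise, the forms of $A$ vanishing at $x$ have a two-dimensional common kernel $P$, and $P\cap c^\perp=\R x$. Let $f$ be a form of $A$ with $f(x)\ne0$. A vector $g$ spanning $P\cap\ker f$ is $A$-elementary and has $\pr{c}{g}\neq0$. A circuit decomposition of $(x,Ax)$ gives, after scaling, an $A$-elementary $h\in P$ with $f(h)=f(x)$. Then $x=h-\frac{\pr{c}{h}}{\pr{c}{g}}\,g$, so
\[
\|x\|_A\le\|h\|_A+\frac{|\pr{c}{h}|}{\gamma}\le\Big(1+\frac n\gamma\Big)\kappa\,|f(x)|\le\frac{2n\kappa}{\gamma}|f(x)|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
Every matrix satisfies $\rho(A)\le\tilde\kappa(A)/2$ and $\rho(A)\le2^{n+m}\kappa(\cX_A)$. If $\tilde\kappa(A)<\infty$, then some positive rescaling $A'$ of the rows and columns of $A$ is rational and has $\bar\kappa(\cX_{A'})\le\tilde\kappa(A)$.
\end{lemma}

\begin{proof}
Let $\delta$ be a grid, and round each $c_j$ to a nearest multiple of $\delta_j$. Every elementary vector then has a nonzero multiple of norm at most $1$ and integer cost. So the rounded cost is separated.

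Next, $\operatorname{diag}(\delta)\cX_A=\cX_{A'}$ for a rescaling $A'$ of $A$. The elementary vectors of this subspace are multiples of integer vectors of norm at most $\|\delta\|_\infty$. Hence $A'$ is rational and $\bar\kappa(\cX_{A'})\le\lfloor\|\delta\|_\infty\rfloor$. It remains to take $\|\delta\|_\infty$ close to $\tilde\kappa(A)$.

Finally, put $R=2^{n+m}\kappa(\cX_A)$ and choose $\hat c$ uniformly from $c+[-R,R]^n$. For $A$-elementary $x$, the event $|\pr{\hat c}{x}|<\|x\|_A$ has probability at most $\|x\|_A/(R\|x\|_\infty)\le2^{-(n+m)}$. There are fewer than $2^{n+m}$ such vectors up to scaling, so some outcome is separated.
\end{proof}

The next lemma shows that an encoding is never better conditioned than the best single row close to $c$.

\begin{lemma}\label{lem:encoding}
For every $\varepsilon$-encoding of $c$ with combined matrix $E$, there is a vector $\hat c$ with $\|\hat c-c\|_1\le4\varepsilon$ and $\kappa(\cX_{A[\hat c]})\le\kappa(\cX_E)$.
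\end{lemma}

\begin{proof}
The function $\phi$ is convex, polyhedral, and finite on $[0,1]^n$. On its domain it is therefore a maximum of finitely many affine functions. One of these, $a(x)=\pr{\hat c}{x}+a_0$, agrees with $\phi$ on a full-dimensional polyhedron $P$ containing $x^\circ=\frac12\one$. For $x\in[0,1]^n$,
\[
\pr{\hat c-c}{x-x^\circ}\le\phi(x)-\phi(x^\circ)-\pr{c}{x-x^\circ}\le2\varepsilon.
\]
Maximizing over $x$ gives $\|\hat c-c\|_1\le4\varepsilon$.

The inequality $w_1\ge a(x)$ is valid for $Q$, and the projection of the face it defines contains $P$. The direction space of this face has the form $L=\{(x,w):Cx+Dw=0,\ w_J=0\}$ for some index set $J$. Thus $L$ projects onto $\R^n$, and $w_1=\pr{\hat c}{x}$ on $L$. Consequently $\cX_{A[\hat c]}$ arises from $\cX_E$ by requiring $Cx+Dw$ and $w_J$ to be zero and projecting onto $(x,Ax,w_1)$.
\end{proof}

\paragraph{Gaps and quadratic growth.}
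A small gap produces an actual instance on which the potential of \cite{CHTV} is flat. Put $A'=(A\mid-I_m)$, and take any cost $c'=(c^x,c^s)$ on its columns with $\hat c:=c^x+A^\top c^s\ne0$. The potential is
\[
F_\tau(z)=\tfrac12\max\{0,\pr{c'}{z}-\tau\}^2+\tfrac1{2\|A'\|_1^2}\|A'z-b\|_2^2,\qquad 0\le z\le u.
\]
Let $g\in\cX_A$ be elementary with $\pr{c'}{g}=\gamma\|g\|_\infty$, where $\gamma=\gamma(A,\hat c)$. Set $z^0=\max\{-g,0\}$, $u=|g|$, $b=A'z^0$ and $\tau=\pr{c'}{z^0}$. The feasible region is the segment from $z^0$ to $z^0+g$, so $z^0$ is the only zero of $F_\tau$. Since $F_\tau(z^0+g)\le\frac12\gamma^2\|g\|_2^2$, the quadratic growth constant of $F_\tau$ is at most $\gamma^2$.

\section{Main ideas and key statements}\label{sec:ideas}

All our lower bounds use the same construction. The three lemmas in this section are proved in Section~\ref{sec:proofs}.

\subsection{The linking graph}

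\begin{lemma}\label{lem:graph}
There is a constant $0<\beta\le1/2$ such that, for every sufficiently large $k$ divisible by $6$, there is a graph $G$ on $V=\{1,\dots,k\}$ of maximum degree $O(1)$ and a family $\mathcal S$ of at least $2^{\beta k}$ subsets of $V$ with the following property. The symmetric difference of any two distinct members of $\mathcal S$ has at least $\beta k$ vertices and induces a connected subgraph of $G$.
\end{lemma}

From now on $k$ is such an integer, $G$ and $\mathcal S$ are fixed, and $\eta:=\beta/50$.

\subsection{Linked matrices}

A \emph{block} is a matrix $M$ with a distinguished variable, called its \emph{port}. An \emph{option} of $M$ is an $M$-elementary vector whose port equals $1$. The set $\Gamma(M)$ of options is finite and nonempty.

Given a block $M_v$ for each $v\in V$, let $x^v$ be its vector of variables and $p_v$ its port. The \emph{linked matrix} has variables $y\in\R^V$ and $x=(x^v)_{v\in V}$, and rows
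\[
y_u\pm y_v\quad(uv\text{ an edge of }G),\qquad y_v\pm p_v\quad(v\in V),\qquad M_vx^v\quad(v\in V).
\]
Both signs are included. We call the first two groups the \emph{linking rows}. A vector $(y,x)$ is \emph{standard} if $y\in\{0,\pm1\}^V$ and $x^v\in\{0\}\cup\pm\Gamma(M_v)$ for all $v$. At a standard vector, the linking rows take values in $\{0,\pm1,\pm2\}$.

\begin{lemma}\label{lem:circuits}
Let $A$ be a linked matrix.
\begin{enumerate}
\item A standard vector $(y,x)$ is $A$-elementary if $\supp(y)$ is nonempty and induces a connected subgraph of $G$, and $x^v=0$ for all $v\notin\supp(y)$.
\item Every $A$-elementary vector is either a multiple of a standard vector, or an $M_v$-elementary vector with zero port in a single block, extended by zeros.
\end{enumerate}
\end{lemma}

\subsection{From circuits to short sums}

Write a cost for a linked matrix as $c=(c^0,(c^v)_{v\in V})$, where $c^0$ is the cost of $y$. The \emph{weights} of block $v$ are the numbers $\pm\pr{c^v}{g}$ for $g\in\Gamma(M_v)$.

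\begin{lemma}\label{lem:key}
Let $c$ be a separated cost for a linked matrix. Suppose that all entries of $c^0$ and all weights have absolute value at most $K$, and put $r=\log(kK+1)$. Let $q$ be a positive integer with $(q+1)r<\beta k$. Then there is a set $U\subseteq V$ with $|U|\ge\beta k-(q+1)r$ such that the following holds. If $\sigma\neq0$ is a sum of at most $q$ weights of blocks in $U$, with repetitions allowed, then
\[
|\sigma|\ \ge\ \max\{\|g\|_{M_v}:\ v\in U,\ g\in\Gamma(M_v)\}\ \ge\ 1.
\]
\end{lemma}

We apply the lemma to costs near a multiple of $\one$, using the following consequence of the definition of $\rho$:
\begin{equation}\label{eq:box}
\text{if $R>\rho(A)$, then there is a separated cost in $(0,2R)^n$.}
\end{equation}

\section{The hard instances}\label{sec:hard}

\subsection{The block}

Let $\theta=1+1/H$. Our block $M$ has two variables $(p,z)$, with port $p$, and two rows, $p+z$ and $\theta p-z$. Up to scaling it has four elementary vectors, one for each form that can vanish:
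\[
\begin{array}{c|cccc}
 & p & z & p+z & \theta p-z\\\hline
g^0 & 1 & 0 & 1 & \theta\\
g^1 & 1 & -1 & 0 & 1+\theta\\
g^2 & 1 & \theta & 1+\theta & 0\\
 & 0 & 1 & 1 & -1
\end{array}
\]
The options $g^0,g^1,g^2$ almost form an arithmetic progression:
\begin{equation}\label{eq:AP}
g^1+g^2-2g^0=(0,\,1/H).
\end{equation}

Let $A$ be the linked matrix of $k$ copies of $M$. It has $n=3k$ columns, and its entries and sparsity are as stated in Theorem~\ref{thm:main}. By Lemma~\ref{lem:circuits}(ii), every elementary vector of $\cX_A$ can be scaled so that its nonzero entries have absolute values in $\{1,\theta,2,1+\theta\}$. By Lemma~\ref{lem:circuits}(i), the values $1$ and $1+\theta=(2H+1)/H$ occur together. Hence $\kappa(\cX_A)=2+1/H$ and $\bar\kappa=\bar\kappa(\cX_A)=2H+1$.

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All three parts follow from one claim.

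\begin{claim}\label{cl:main}
If $c$ is separated and $\|c\|_1\le n\bar\kappa$, then more than $\eta n$ entries of $c$ lie outside $(0,\bar\kappa)$.
\end{claim}

\begin{proof}
Apply Lemma~\ref{lem:key} with $K=2n\bar\kappa$ and $q=4$. Since $H\le2^{\eta n}$, we have $r\le\eta n+O(\log n)$. For large $n$,
\[
\beta k-5r\ge\tfrac{50}{3}\eta n-5\eta n-O(\log n)>\eta n.
\]
So the lemma applies and gives $|U|>\eta n$. Let $v\in U$, and let $\zeta$ be the cost of the variable $z$ in block $v$. By \eqref{eq:AP}, $\zeta/H$ is a sum of four weights of this block. Therefore $\zeta=0$ or $|\zeta|\ge H(1+\theta)=\bar\kappa$.
\end{proof}

By the claim, no vector in $(0,\bar\kappa)^n$ is separated. Thus \eqref{eq:box} gives $\rho(A)\ge\bar\kappa/2$, and Lemma~\ref{lem:upper} gives equality. This proves (i).

If $\|\hat c-\one\|_1\le\eta n$, then $\|\hat c\|_1\le2n$, and at most $\eta n$ entries of $\hat c$ lie outside $(0,2)$. By the claim, $(\bar\kappa/2)\hat c$ is not separated. This proves (ii). Part (iii) follows from (ii) and Lemmas~\ref{lem:encoding} and~\ref{lem:gap}.
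\end{proof}

\section{Proofs of the linking statements}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
We use two known results.
\begin{itemize}
\item Gallager \cite{Gallager} proved that there is a constant $0<\beta\le1/2$ with the following property. For all large $k$ divisible by $6$, some $(k/2)\times k$ matrix over $\mathbb F_2$ has six ones per row, three ones per column, and no nonzero kernel vector of Hamming weight below $\beta k$.
\item For fixed $\beta>0$ and all large $k$, there is a graph $G_2$ on $V$ of bounded degree in which any two disjoint sets of size at least $\beta k$ are joined by an edge. Indeed, for fixed even $\Delta\ge4$ and large $k$, some $\Delta$-regular graph has all nontrivial eigenvalues at most $2\sqrt{\Delta-1}+1$ in absolute value \cite{Friedman}. The expander mixing lemma gives the property once this bound is below $\beta\Delta$.
\end{itemize}
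Let $\mathcal S$ consist of the supports of the kernel vectors of Gallager's matrix. It is closed under symmetric differences, and $|\mathcal S|\ge2^{k/2}$. Let $G_1$ join two columns if they have a one in a common row, and put $G=G_1\cup G_2$.

Take a nonempty $S\in\mathcal S$ and a component $S'$ of $G_1[S]$. The support of each row meets $S$ in an even set, and this set is either contained in $S'$ or disjoint from it. Hence $S'\in\mathcal S$, and so $|S'|\ge\beta k$. It follows that any two components of $G_1[S]$ are joined by an edge of $G_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circuits}]
(i) Suppose that all forms vanishing at $(y,x)$ also vanish at $(\tilde y,\tilde x)$. Then $\tilde y$ and $\tilde x$ are zero wherever $y$ and $x$ are. On every edge $uv$ inside $\supp(y)$, one of the forms $y_u\pm y_v$ vanishes. By connectivity, $\tilde y=ty$ for some $t$. If $x^v\ne0$, then one of $y_v\pm p_v$ vanishes, so $\tilde p_v=tp_v$. As $x^v$ is $M_v$-elementary, this gives $\tilde x^v=tx^v$.

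(ii) Let $(y,x)$ be $A$-elementary. Suppose first that $y$ and all ports are zero. Take a nonzero $x^v$ and one term of its circuit decomposition with respect to $M_v$. This term has zero port, so its extension by zeros has $A$-support inside $\supp_A(y,x)$. It is therefore a multiple of $(y,x)$.

Otherwise, scale so that the largest of the numbers $|y_v|$ and $|p_v|$ is $1$. Replace by zero every $y_v$ with $|y_v|<1$ and every $x^v$ with $|p_v|<1$. A linking row vanishes only if its two variables have equal absolute value. So every form that vanished before still vanishes, and the replacement has not changed the vector. Thus $y\in\{0,\pm1\}^V$, and every nonzero $x^v$ has port $\pm1$. If such an $x^v$ were not $M_v$-elementary, the common kernel of the forms of $M_v$ vanishing at $x^v$ would contain a nonzero vector with zero port. Its extension by zeros would have smaller $A$-support than $(y,x)$, a contradiction.
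\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Step 1: a connector of cost zero.}
The numbers $\sum_{v\in S}c^0_v$ for $S\in\mathcal S$ lie in an interval of length at most $kK$. Also $|\mathcal S|\ge2^{\beta k}>kK+1$. So two distinct members of $\mathcal S$ have sums differing by less than $1$. Let $y$ be the difference of their indicator vectors, and put $Z=\supp(y)$. Then $|Z|\ge\beta k$ and $G[Z]$ is connected. By Lemma~\ref{lem:circuits}(i), $(y,0)$ is $A$-elementary. Its norm is at least $1$ and $c$ is separated, so $\pr{c^0}{y}=0$.

\emph{Step 2: dissociated selections are small.}
A \emph{selection} is a set $I\subseteq Z$ together with one option $g^v\in\Gamma(M_v)$ for each $v\in I$. Its \emph{signed sums} are the numbers $\sum_{v\in I}s_v\pr{c^v}{g^v}$ with $s\in\{0,\pm1\}^I$. By Step 1 and Lemma~\ref{lem:circuits}(i), each signed sum is the cost of an $A$-elementary vector $(y,x)$. It is therefore zero or at least $1$ in absolute value.

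Call a selection \emph{dissociated} if its signed sum is nonzero for every $s\ne0$. Its $2^{|I|}$ subset sums are then pairwise at distance at least $1$, and they lie in an interval of length at most $kK$. Hence $|I|\le r$.

\emph{Step 3: disjoint copies of each weight.}
For $i=1,\dots,q+1$ in turn, choose an inclusion-maximal dissociated selection $I_i$ within $Z\setminus(I_1\cup\dots\cup I_{i-1})$. It may be empty. Put
\[
U=Z\setminus(I_1\cup\dots\cup I_{q+1}),
\]
so that $|U|\ge\beta k-(q+1)r$. Let $v\in U$ and $g\in\Gamma(M_v)$. Adding $v$ with option $g$ to $I_i$ creates a nontrivial signed sum equal to zero. Since $I_i$ is dissociated, this sum has $s_v\ne0$. Thus \emph{every weight of a block in $U$ is a signed sum of $I_i$, for every $i$}.

Now let $\sigma$ be a sum of at most $q$ such weights, and fix $v\in U$ and $g\in\Gamma(M_v)$. Express the $i$-th term of $\sigma$ as a signed sum of $I_i$, and express $-\pr{c^v}{g}$ as a signed sum of $I_{q+1}$. Place the corresponding signed options in their blocks, place $g$ in block $v$, and set all other blocks to zero. No block is used twice. Together with $y$, this gives an $A$-elementary vector of cost $\sigma$ and norm at least $\|g\|_{M_v}$. Since $c$ is separated, $\sigma=0$ or $|\sigma|\ge\|g\|_{M_v}$.
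\end{proof}

\section{Analysis of repeated blocks}\label{sec:repeat}

Let $M$ be connected, with forms $f_1,\dots,f_N$, and take $f_1(x)=x_1$ as its port. Let $M^+$ be the block with variables $(x,z)$, where $z\in\R^N$, and rows $Mx$ and $z_j-f_j(x)$ for $1\le j\le N$. We define $M^{[k]}$ as the linked matrix of $k$ copies of $M^+$.

Up to scaling, the $M^+$-elementary vectors are
\begin{equation}\label{eq:plus}
(0,e_j),\qquad\text{and}\qquad (x,z)\text{ with $x$ $M$-elementary and $z_j\in\{0,f_j(x)\}$ for all $j$.}
\end{equation}
Indeed, if $z_j\notin\{0,f_j(x)\}$, then the $M^+$-support of $(x,z)$ contains that of $(0,e_j)$. If there is no such $j$, the vanishing forms determine $z$ from $x$, and they impose on $x$ just the vanishing forms of $M$.

We need a linear version of a standard property of connected matroids.

\begin{lemma}\label{lem:difference}
Every $M$-elementary vector $x$ with $x_1=0$ is a multiple of a difference of two options of $M$.
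\end{lemma}

\begin{proof}
All supports below are $M$-supports. Put $X=\supp(x)$. By connectivity, the support of some option meets $X$. Choose such an option $g$ with $Y:=\supp(g)\setminus X$ minimal.

We claim that every $h$ with $h_1=1$ and $\supp(h)\subseteq X\cup Y$ satisfies $Y\subseteq\supp(h)$. A circuit decomposition gives an option $h'$ with $\supp(h')\subseteq\supp(h)$. Its support meets $X$, since otherwise it would be a proper subset of $\supp(g)$. The minimality of $Y$ now gives $Y\subseteq\supp(h')$, proving the claim.

Pick $j\in X\cap\supp(g)$ and $t$ with $f_j(g-tx)=0$. Let $g'$ be an option with $\supp(g')\subseteq\supp(g-tx)$. Then $g'\ne g$. If $f_i(g)\ne f_i(g')$ for some $i\in Y$, then $f_i$ vanishes at an affine combination of $g$ and $g'$, contradicting the claim. So $\supp(g-g')\subseteq X$, and $g-g'$ is a nonzero multiple of $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
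Write $A=M^{[k]}$ and $\kappa=\kappa(\cX_M)$. At a standard vector, the nonzero values of the forms of $A$ have absolute values in $[1/\kappa,\max\{2,\kappa\}]$. So $\kappa(\cX_A)\le2\kappa^2$ by Lemma~\ref{lem:circuits}(ii) and \eqref{eq:plus}. Every $M$-elementary vector, extended by zeros, is $A$-elementary. Restricting a grid therefore gives $\tilde\kappa(M)\le\tilde\kappa(A)$. The upper bound on $\rho(A)$ is Lemma~\ref{lem:upper}.

Put $\mu=\max_{g\in\Gamma(M)}\|g\|_M\ge1$. Let
\[
S_j=\{0\}\cup\{\pm f_j(g):g\in\Gamma(M)\}\subseteq[-\mu,\mu],
\]
and let $\Lambda_j$ be the additive group generated by $S_j$. By connectivity $S_j\ne\{0\}$, and $\Lambda_1=\Z$.

\begin{claim}\label{cl:grid}
If $\Lambda_j=\lambda_j\Z$ with $\lambda_j>0$ for all $j$, then $\tilde\kappa(A)\le2\mu/\min_j\lambda_j$.
\end{claim}

\begin{proof}
Assign the number $\lambda_j$ to the forms $f_j$, $z_j$ and $z_j-f_j$ in every block. Assign $\lambda_1=1$ to the variables $y_v$ and to the linking rows. Every elementary vector of $\cX_A$ has a nonzero multiple of norm at most $2\mu$ in which each entry is an integer multiple of its assigned number. This is clear for standard vectors, and for $(0,\lambda_je_j)$ since $\lambda_j\le\mu$. For the remaining vectors in Lemma~\ref{lem:circuits}(ii) and \eqref{eq:plus}, it follows from Lemma~\ref{lem:difference}. So dividing $2\mu$ by the assigned numbers gives a grid.
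\end{proof}

\begin{claim}\label{cl:cyclic}
If $\rho(A)<R<\eta k/\log k$, then for every $j$ we have $\Lambda_j=\lambda_j\Z$ with $\lambda_j>\mu/(2R)$.
\end{claim}

\begin{proof}
By \eqref{eq:box}, there is a separated cost with entries in $(0,2R)$. Put $K=4RN\mu$, $\ell=\lceil4R\rceil$ and $q=4\ell$. For large $k$ we have $r\le3\log k$, and hence
\[
(q+1)r\le48\eta k+15\log k<\beta k.
\]
So Lemma~\ref{lem:key} applies. Take $v\in U$, and let $\zeta\in(0,2R)$ be the cost of $z_j$ in block $v$. For $g\in\Gamma(M)$, the options $(g,f_j(g)e_j)$ and $(g,0)$ of $M^+$ differ in cost by $\zeta f_j(g)$. Therefore every nonzero sum of at most $2\ell$ elements of $S_j$ has absolute value at least $\mu/\zeta>\mu/(2R)$.

Define $T_0=\{0\}$ and $T_{i+1}=(T_i+S_j)\cap[-\mu,\mu]$. These sets are nested. Distinct elements of $T_\ell$ are more than $\mu/(2R)$ apart, so $|T_\ell|<4R+1\le\ell+1$. Hence $T_i=T_{i+1}$ for some $i<\ell$, and the sequence is constant from there on.

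Every element of $\Lambda_j\cap[-\mu,\mu]$ lies in some $T_i$. To see this, write it as a sum of nonzero elements of $S_j$ and order the terms as follows. While terms of both signs remain, take a negative term if the partial sum is nonnegative, and a positive term otherwise. After that, the partial sums move monotonically to the total. All partial sums stay in $[-\mu,\mu]$.

Thus $\Lambda_j\cap[-\mu,\mu]=T_\ell$. This set is finite and contains a nonzero element, so $\Lambda_j$ is cyclic. Its positive generator lies in $T_\ell$ and therefore exceeds $\mu/(2R)$.
\end{proof}

If $\rho(A)<\eta k/\log k$, the two claims give $\tilde\kappa(A)\le4R$ for $R$ arbitrarily close to $\rho(A)$. This proves the lower bound.

If $\rho(M^{[k]})$ is bounded, the lower bound for large $k$ shows that $\tilde\kappa(M)<\infty$. Then $M$ has a rational rescaling by Lemma~\ref{lem:upper}. Conversely, suppose $M$ has a rational rescaling. Then each $S_j$ is a finite set of rational multiples of one real number, so $\Lambda_j$ is cyclic. Claim~\ref{cl:grid} now bounds $\tilde\kappa(M^{[k]})$, and hence $\rho(M^{[k]})$, independently of $k$.
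\end{proof}

\section{Analysis over number fields}\label{sec:field}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
\textbf{Upper bound.}
Let $\mathcal O$ be the ring of integers of $\K$, and let $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_d$ be the embeddings of $\K$ into $\mathbb C$. The Minkowski embedding maps $\mathcal O$ to a full-rank lattice. So there is a constant $C=C(\K)$ such that every $t\in\R$ admits an $\omega\in\mathcal O$ with
\[
|\omega-t|\le C\qquad\text{and}\qquad|\sigma_i(\omega)|\le C\quad(2\le i\le d).
\]
Put $T=h(Cnh)^{d-1}$. Given $c$, choose such an $\omega_j$ for each $t=c_j/T$, and set $\hat c=T(\omega_1,\dots,\omega_n)$. Then $\|c-\hat c\|_\infty\le CT=C^dh^dn^{d-1}$.

Scale an $A$-elementary vector $x$ as in the definition of $h$-boundedness. Then $\alpha=\sum_j\omega_jx_j$ lies in $\mathcal O$, and $|\sigma_i(\alpha)|\le Cnh$ for $i\ge2$. If $\alpha\ne0$, then $\prod_i|\sigma_i(\alpha)|\ge1$. In that case
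\[
|\pr{\hat c}{x}|=T|\alpha|\ge T(Cnh)^{1-d}=h\ge\|x\|_A.
\]
Thus $\hat c$ is separated.

\medskip\noindent\textbf{Lower bound.}
All implied constants may depend on $\K$. Let $\theta_1,\dots,\theta_d$ be a $\Z$-basis of $\mathcal O$. Consider the block with variables $(p,z)$, port $p$, and rows $z-\theta_ip$ for $1\le i\le d$. Its options are $(1,0)$ and the vectors $(1,\theta_i)$. Let $A$ be the linked matrix of $k$ copies, so $n=3k$. By Lemma~\ref{lem:circuits}(ii), the elementary vectors of $\cX_A$ can be scaled to have entries among $0,\pm1,\pm2,\pm\theta_i$ and $\theta_i-\theta_j$. Hence $A$ is $O(1)$-bounded over $\K$.

We may assume $\rho(A)<k^d$. Take $\rho(A)<R<k^d$ and a separated cost in $(0,2R)^n$. In Lemma~\ref{lem:key} we can take $K=O(k^d)$, so $r=O(\log k)$. The lemma then applies with $q=2dL$ for some integer $L=\Omega(k/\log k)$. Let $\zeta\in(0,2R)$ be the cost of $z$ in a block of $U$. Each $\zeta\theta_i$ is a sum of two weights of this block.

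The $(L+1)^d$ numbers $\sum_ia_i\theta_i$ with $a\in\{0,\dots,L\}^d$ are distinct and lie in an interval of length $O(L)$. So two of them have a difference $\alpha$ with $0<|\alpha|=O(L^{1-d})$. The number $\zeta\alpha$ is a nonzero sum of at most $q$ weights. Therefore $1\le|\zeta\alpha|=O(RL^{1-d})$, which gives $R=\Omega((n/\log n)^{d-1})$.
\end{proof}

\section{An example with small integer entries}\label{sec:small}

We replace the entry $1+1/H$ by chains of small coefficients. The products along the chains stay between $1$ and $2$, but their $3$-adic valuations grow.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Put $\varphi_i=3^i/2^{\lfloor i\log3\rfloor}\in[1,2)$ for $i\ge0$, and $a_i=3\varphi_{i-1}/\varphi_i\in\{2,4\}$ for $i\ge1$. For $t\in V=\{1,\dots,k\}$, let $M_t$ have variables $x_0,\dots,x_t$, port $x_0$, and rows
\[
a_ix_i-3x_{i-1}\quad(1\le i\le t),\qquad x_0+x_t.
\]
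The linked matrix $A$ has $n=\Theta(k^2)$ columns, $O(n)$ rows, and the stated entries.

\medskip\noindent\textbf{Circuit imbalance.}
In the variables $\xi_i=x_i/\varphi_i$, the rows of $M_t$ are $3\varphi_{i-1}(\xi_i-\xi_{i-1})$ and $\xi_0+\varphi_t\xi_t$. View them as the edges of a cycle on the variables. The nonzero variables of an $M_t$-elementary vector are connected by vanishing rows, since otherwise restricting to one component would shrink the support.

If $\xi_0=0$, we can therefore scale so that all $\xi_i\in\{0,1\}$. If $\xi_0=1$, then all $\xi_i\in\{0,1,-1/\varphi_t\}$. In both cases, nonzero variables $x_i$ have absolute value in $[1/2,2]$, and nonzero rows have absolute value in $[1,12]$. Lemma~\ref{lem:circuits}(ii) gives $\kappa(\cX_A)\le24$.

\medskip\noindent\textbf{Rounding radius.}
Put $s=\lfloor\sqrt{\beta k}/4\rfloor=\Theta(n^{1/4})$ and $R=2^{s/2}$. Suppose that $\rho(A)<R$, and take a separated cost in $(0,2R)^n$. Apply Lemma~\ref{lem:key} with $K=4R(k+1)$ and $q=2s$. For large $k$ we have $r\le s$, so $(q+1)r\le3s^2<\beta k$ and $|U|\ge\beta k-3s^2\ge s^2$.

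For $t\in U$, let $\zeta_t\in(0,2R)$ be the cost of the last variable of $M_t$. Setting $x_i=\varphi_i$ for $i<t$ and choosing $x_t\in\{0,\varphi_t,-1\}$ gives three options of $M_t$. Hence each of $\zeta_t$ and $\varphi_t\zeta_t$ is a sum of two weights. Let $\Omega\subset(0,4R)$ be the set of all these numbers.

Choose a $\Q$-linear map $\pi$ from the $\Q$-span of $\Omega$ to $\Q$ that vanishes at no element of $\Omega$. It exists because $\Omega$ is finite and $0\notin\Omega$. For $\omega\in\Omega$, let $\nu(\omega)$ be the $3$-adic valuation of $\pi(\omega)$. Then
\[
\nu(\varphi_t\zeta_t)-\nu(\zeta_t)=t\qquad(t\in U).
\]
So the set $\nu(\Omega)$ has at least $s^2$ distinct differences, and therefore at least $s$ elements.

Pick $s$ elements of $\Omega$ with distinct values of $\nu$. A nontrivial $\{0,\pm1\}$-combination of them is nonzero, because its image under $\pi$ has a unique term of least valuation. It is also a sum of at most $q$ weights, so its absolute value is at least $1$. The $2^s$ subset sums are thus pairwise at distance at least $1$, and they lie in $[0,4Rs]$. This gives $2^s\le4s\,2^{s/2}+1$, which is false for large $s$. Hence $\rho(A)\ge2^{s/2}$.
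\end{proof}

\end{document}
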